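# Listing Reduced Sentences of Bounded Term Depth with Polynomial Delay

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every equivalence class of clauses under subsumption contains one reduced sentence, up to renaming. A learning system would like to generate these sentences and no others, but recognizing them is coNP-complete. We show that generating them is nevertheless tractable. Fix a finite first order language and a bound on the depth of terms; for a function-free language the bound is no restriction. Then a deterministic algorithm lists the reduced sentences with $m$ literals, each exactly once up to renaming, with delay polynomial in $m$. The same holds for Horn sentences, definite sentences and conjunctive queries. The degree of the polynomial depends on the language and the bound, and the algorithm uses exponential memory. We also show that no such result holds when the search is pruned by an arbitrary oracle.

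## 1 Introduction.

### 1.1 Motivation.

Shapiro [17] proposed to search for hypotheses among reduced sentences only. Van der Laag [8] showed that Shapiro's refinement operator misses some of them. He repaired it by *inverse reduction*: a sentence is replaced by all its equivalents up to a size bound, these are refined, and the reduced results are kept. As he noted, this is expensive. It leaves open whether a search can be restricted to reduced sentences at polynomial cost per sentence.

There are two obstacles. Deciding whether a sentence is reduced is coNP-complete [4], already for one binary predicate [5]. Deciding whether two sentences are variants includes graph isomorphism.

Much of the later work avoids the first obstacle. For unrestricted subsumption there is no locally finite and proper operator that reaches all specializations of every clause [10], and non-redundant search was obtained for weaker orderings instead [1, 12]. Goldberg [3] listed graphs up to isomorphism with polynomial delay, and Ramon and Nijssen [14] did so for monotone classes of graphs. These methods remove variants but keep equivalent sentences. Enumeration up to equivalence was taken up in [15]. The efficient methods for it that we know of concern tree-like patterns, for which subsumption itself is tractable.

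In this paper we list the reduced sentences with polynomial delay, for a fixed language and a fixed bound on term depth, with no restriction on how literals share variables. The proof rests on two facts.

1. The reduced equivalent of a sentence can be read off from those of polynomially many sentences with fewer literals. All sentences together can therefore be reduced in polynomial time per sentence (section 3).
2. If some literal has two distinct variables, the sentences with $m$ literals outnumber the reduced sentences with at most $m$ literals by only a polynomial factor (section 4).

Section 5 combines these facts into the main result, theorem 3, and derives a complete refinement operator with unique derivations. Section 6 treats pruned search.

We borrow the treatment of variants from Ramon and Nijssen [14]. Printing easy outputs while hard ones are computed is Goldberg's interleaving method [3]. Section 4 is related to Wright's count of unlabelled graphs [19], and to work on when a random graph is a core [2], for which Wang [18] has recently located the threshold. Our random sentences are so sparse that variables with a single occurrence are still present. We also need polynomially small error probabilities, arbitrary arities and function symbols, so we prove the required statement directly.

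### 1.2 Notation.

The language has finitely many predicate and function symbols, constants included. A *sentence* is a finite set of literals, read as a universally quantified disjunction. We write $|q|$ for the number of literals of $q$, and $\Box$ for the empty sentence.

A sentence is *Horn* if it has at most one positive literal, its *head*, and *definite* if it has exactly one. A *conjunctive query* is a definite sentence whose head variables all occur in negative literals.

A *renaming* of $p$ onto $q$ is a bijection between their variables that turns $p$ into $q$. If one exists, $p$ and $q$ are *variants*. The renamings of $q$ onto itself form the group $\mathrm{Aut}(q)$.

∘ A *literal space* is a set $\Lambda$ of literals, finite up to renaming, such that $L\theta\in\Lambda$ implies $L\in\Lambda$. A sentence is *over* $\Lambda$ if all its literals are in $\Lambda$.

All literals of a function-free language form a literal space. In any language, so do the literals of term depth at most a given bound. So do the literals of bounded size, which is how the search space is bounded in [9].

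Throughout, $\Lambda$ is fixed, and all constants, including those in $O(\cdot)$, may depend on it.

## 2 Reduction, refinement and delay.

### 2.1 Reduction.

∘ A sentence $p$ *subsumes* $q$, written $p\preceq q$, if $p\theta\subseteq q$ for some substitution $\theta$. We write $p\sim q$, and call the sentences *equivalent*, if $p\preceq q\preceq p$.

∘ A sentence $q$ is *reduced* if no proper subset of $q$ is equivalent to it, that is, if $q\theta\subseteq q$ implies $q\theta=q$.

Plotkin [13] proved that equivalent reduced sentences are variants. The next lemma is also well known.

**Lemma 2.1** *For every sentence $q$ there is a substitution $\theta$, moving only variables of $q$, such that $q\theta$ is a reduced subset of $q$ and $\theta$ fixes all variables of $q\theta$.*

**Proof.** Let $p$ be a minimal subset of $q$ equivalent to $q$, and let $q\tau\subseteq p$. Then $p$ is reduced, so $\tau$ permutes its literals. Some positive power of $\tau$ fixes every literal of $p$, and hence every variable of $p$. Restrict this power to the variables of $q$. $\square$

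We call such a $\theta$ a *retraction* of $q$. It satisfies $x\theta\theta=x\theta$ for every variable $x$.

### 2.2 Refinement and delay.

We use Shapiro's definitions with $|q|$ as the size of $q$. Over $\Lambda$ there are finitely many sentences of each size, up to renaming.

∘ A *refinement operator* $\rho$ assigns to a sentence $p$ a set $\rho(p)$ of larger sentences implied by $p$, computable up to any given size. It is *complete* for a set of sentences if that is the set reachable from $\Box$ by $\rho$-chains, up to renaming.

∘ An algorithm with input $m$ has *polynomial delay* [7] if it takes $m^{O(1)}$ steps before its first output, between consecutive outputs, and after its last output.

Our machine is a random access machine with logarithmic cost. A search tree with $2^{m^{O(1)}}$ entries of polynomial length can then be consulted and updated in polynomial time.

## 3 Reduction without subsumption tests.

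### 3.1 Folds.

Shapiro's operator forbids substitutions that merge literals. We use them as witnesses.

∘ A *fold* of $q$ at $L\in q$ is a substitution $\sigma$ that moves only variables of $L$, such that $L\sigma=L'=L'\sigma$ for some other literal $L'\in q$.

A fold is determined by $L$ and $L'$, and is found by matching them. So there are at most $|q|^2$ folds, and each satisfies $|q\sigma|<|q|$.

**Lemma 3.1** *A sentence $q$ is not reduced if and only if it has a fold $\sigma$ at some literal $L$ with $q\sigma\sim q\setminus\{L\}$. In that case both sentences are equivalent to $q$.*

**Proof.** We always have
$$q\setminus\{L\}\ \preceq\ q\ \preceq\ q\sigma .$$
If the outer sentences are equivalent, all three are, and $q$ is not reduced.

Conversely, suppose $q$ is not reduced. Take a retraction $\theta$ and a literal $L\in q\setminus q\theta$, and let $\sigma$ be the restriction of $\theta$ to the variables of $L$. The literal $L'=L\theta$ lies in $q\theta$, so $L'\ne L$ and $L'\sigma=L'$. Thus $\sigma$ is a fold. Since $x\sigma\theta=x\theta$ for all $x$, we have $q\sigma\theta=q\theta\subseteq q\setminus\{L\}$. $\square$

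**Example.** Let $q=\{P(v,w),P(w,v),P(x,y),P(y,z)\}$, $L=P(x,y)$ and $\sigma=\{x/v,y/w\}$. Then
$$q\sigma=\{P(v,w),P(w,v),P(w,z)\},\qquad q\setminus\{L\}=\{P(v,w),P(w,v),P(y,z)\}.$$
Once we know that both reduce to $\{P(v,w),P(w,v)\}$, we know that $q$ does too.

### 3.2 A table of sentences.

∘ A class $\mathcal K$ of sentences over $\Lambda$ is *admissible* if it contains $\Box$, is closed under renaming and subsets, and contains $q\sigma$ whenever $q\in\mathcal K$ and $q\sigma\sim q$.

The class of all sentences over $\Lambda$ is admissible, because $q\sigma\sim q$ implies that each literal of $q\sigma$ has an instance in $q$. The class of Horn sentences over $\Lambda$ is admissible too.

We build a table for $\mathcal K$ in levels. Level $j$ contains a set $R_j$ with one *representative* of each class of variants in $\mathcal K$ with $j$ literals. With each $q\in R_j$ it stores:

- a pointer $\mathrm{red}(q)$ to the representative of the reduced equivalent of $q$;
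- at most $v^2$ generators of $\mathrm{Aut}(q)$, where $v$ is the number of variables of $q$.

We reserve variables $z_1,z_2,\dots$ that occur in no representative.

∘ An *extension* of $p\in R_j$ is a pair $(p,L)$ with $L\notin p$ and $p\cup\{L\}\in\mathcal K$, where the variables of $L$ not in $p$ are $z_1,z_2,\dots$ in order of first occurrence. Its *sentence* is $p\cup\{L\}$.

Each $p\in R_j$ has $(j+2)^{O(1)}$ extensions. For each of them, level $j+1$ stores a pointer to the representative of its sentence and a renaming onto that representative.

With levels $0,\dots,j$ present, any sentence $q$ with $|q|\le j$ can be *looked up* in polynomial time. Start at $\Box$ and add the literals of $q$ one by one, keeping a renaming of the part read so far onto its representative. This renaming turns the next literal into an extension, whose entry gives the next representative and renaming. If the extension is missing, then $q\notin\mathcal K$.

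To build level $j+1$ we follow the idea of [14]. Form a graph whose nodes are the extensions of the members of $R_j$. Each arrow is labelled with a renaming between the sentences of its ends. The arrows leaving $(p,L)$, with sentence $q$, are of two kinds.

1. For each $L'\in q$, look up $q\setminus\{L'\}$, obtaining a renaming onto some $p'\in R_j$. Extend it by naming the remaining variables of $L'$ as $z_1,z_2,\dots$ in order. It then takes $L'$ to a literal $L''$, and labels an arrow to $(p',L'')$.
2. Each stored generator $\pi$ of $\mathrm{Aut}(p)$, extended by fixing the $z_i$, labels an arrow to $(p,L\pi)$.

The label of a walk is the product of the labels of its arrows. An arrow traversed backwards contributes its inverse.

**Lemma 3.2** *Every renaming $\varphi$ of the sentence of a node $(p_1,L_1)$ onto the sentence of a node $(p_2,L_2)$ is the label of a walk from the first node to the second.*

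**Proof.** Follow the arrow of the first kind for $L'=L_2\varphi^{-1}$, and let $\psi$ be its label. Deleting $L'$ leaves a variant of $p_2$, so the arrow ends in a node $(p_2,L'')$. The renaming $\psi^{-1}\varphi$ takes $p_2$ to $p_2$ and $L''$ to $L_2$. It fixes the $z_i$, since both literals number them by first occurrence. Hence it is a product of stored generators of $\mathrm{Aut}(p_2)$, and arrows of the second kind complete the walk. $\square$

**Theorem 1** *Let $\mathcal K$ be admissible. Given levels $0,\dots,j$ of the table, level $j+1$ can be built with $(j+2)^{O(1)}|R_j|$ steps and membership tests for $\mathcal K$.*

**Proof.** The graph above can be constructed within this bound. By lemma 3.2, its connected components correspond to the classes of variants in $\mathcal K$ with $j+1$ literals. In each component choose a root and a spanning tree. A renamed copy $q$ of the root's sentence goes into $R_{j+1}$, and the tree paths give the renamings onto $q$.

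Each arrow, joined to the root by tree paths at both ends, gives an element of $\mathrm{Aut}(q)$. These elements generate the labels of all closed walks at the root, and so all of $\mathrm{Aut}(q)$ by lemma 3.2. Sims' method [16] replaces a list of permutations of $v$ points by at most $v^2$ permutations generating the same group, in time polynomial in $v$ per member of the list. We apply it to these elements.

To find $\mathrm{red}(q)$, look up $q\sigma$ and $q\setminus\{L\}$ for every literal $L$ and every fold $\sigma$ at $L$, skipping folds with $q\sigma\notin\mathcal K$. If the two have the same red pointer for some fold, copy that pointer. Otherwise put $\mathrm{red}(q)=q$. This is correct by lemma 3.1 and Plotkin's result. The fold supplied by lemma 3.1 is never skipped, because $\mathcal K$ is admissible. $\square$

## 4 Reduced sentences are not rare.

Theorem 1 spends time on every sentence, reduced or not. We now show that this loses only a polynomial factor.

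In this section $a$ is the largest number of distinct variables in a literal of $\Lambda$, and we assume $a\ge2$.

We use the following standard facts [6]. Let $X$ be binomial with mean $\nu$. Then $\Pr(X\ge t)$ for $t\ge\nu$, and $\Pr(X\le t)$ for $0<t\le\nu$, are at most
$$e^{-\nu}(e\nu/t)^t. \tag{1}$$
In particular $\Pr(X\le\nu/2)\le e^{-\nu/8}$. If $\nu$ is an integer, it is a most likely value, so with $M$ trials
$$\Pr(X=\nu)\ge 1/(M+1). \tag{2}$$
Finally, Harris' inequality says that increasing events of independent trials hold simultaneously with probability at least the product of their probabilities.

### 4.1 Full literals and plain sentences.

A *leaf* is an occurrence of a variable or a constant. Replacing all leaves of a literal of $\Lambda$ by distinct variables gives a literal of $\Lambda$. So no literal of $\Lambda$ has more than $a$ leaves.

∘ A literal of $\Lambda$ is *full* if it has $a$ distinct variables. These are then its only leaves. Read from left to right they form its *tuple*.

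∘ A term is *thin* if it occurs in a literal of $\Lambda$ and has exactly one leaf, which is a variable.

∘ For a sentence $q$ of full literals, $G(q)$ is the directed graph on the variables of $q$ with an arc $x\to y$ whenever $x$ precedes $y$ in some tuple. It has no loops. The words *neighbour*, *connected* and *component* ignore directions.

Let $k$ be the number of full literals up to renaming. On $n$ given variables there are $N(n)=kn(n-1)\cdots(n-a+1)$ full literals. The number $M(n)$ of all literals of $\Lambda$ on these variables is a polynomial in $n$, and $M(n)=N(n)+O(n^{a-1})$.

**Lemma 4.1** *Let $p$ and $q$ consist of full literals, and let $p\theta\subseteq q$. For each variable $x$ of $p$, the term $x\theta$ is thin. If $\bar\theta(x)$ denotes its variable, then $\bar\theta$ maps the tuple of each $L\in p$ to the tuple of $L\theta$, and hence arcs of $G(p)$ to arcs of $G(q)$.*

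**Proof.** Both $L$ and $L\theta$ have $a$ leaves, all variables, and every term has at least one leaf. $\square$

Put $D=2a(a+6)$.

∘ A sentence $q$ is *plain* if it is reduced and consists of full literals, $G(q)$ is connected and has a directed cycle, and any two distinct variables have at most $D$ common neighbours.

Counting up to renaming, let $\alpha(m)$ be the number of sentences over $\Lambda$ with $m$ literals. Let $\gamma(m)$ be the number of sentences with at most $m$ literals that are plain or empty.

### 4.2 Counting all sentences.

**Lemma 4.2** *As $m\to\infty$, one can choose $n=n(m)$ such that*
$$\frac{am}{n}=\ln n+o(1)\qquad\text{and}\qquad \alpha(m)\le m^{O(1)}\,\frac1{n!}\binom{N(n)}{m}.$$

**Proof.** By Burnside's lemma,
$$\alpha(m)=\sum_{v\le am}\frac1{v!}\sum_{\pi}F(\pi).$$
Here $\pi$ ranges over the permutations of $x_1,\dots,x_v$, and $F(\pi)$ counts the $\pi$-invariant sentences with $m$ literals and exactly these variables.

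Let $\pi$ fix $f$ variables and move $u$. It fixes $M(f)$ literals and moves $O(um^{a-1})$. Put
$$n_0=\lceil m^{4/5}\rceil,\qquad M=M(\max(f,n_0)),\qquad \beta=m/(M-m).$$
Then $\beta=O(m^{1-4a/5})$, so $\beta^2m^{a-1}=O(m^{-1/5})$.

Give weight $\beta$ to each fixed literal and $2\beta$ to each moved literal, and weigh a sentence by the product over its literals. A sentence counted by $F(\pi)$ has at least $u/a$ moved literals, so its weight is at least $\beta^m2^{u/a}$. An invariant sentence is a union of orbits, and an orbit of moved literals has weight at most $4\beta^2$. Hence
$$F(\pi)\,\beta^m2^{u/a}\le(1+\beta)^{M}\exp\big(O(u\beta^2m^{a-1})\big).$$
For large $m$ the last factor is at most $2^{u/a}$. By (2), with success probability $m/M$,
$$F(\pi)\le\beta^{-m}(1+\beta)^M\le(M+1)\binom Mm .$$

At most $v!/f!$ permutations fix exactly $f$ variables. Write $T(n)=\binom{M(n)}m/n!$. For given $v$, the permutations with a given $f\ge n_0$ contribute at most $m^{O(1)}T(f)$. For $f<n_0$ we use
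$$\binom{M(n_0)}m\le2^{-m}\binom{M(2n_0)}m\le T(2n_0),$$
which holds because $M(2n_0)\ge2M(n_0)$ and $(2n_0)!\le2^m$. Therefore $\alpha(m)\le m^{O(1)}\max_{n\ge n_0}T(n)$.

Uniformly for $n\ge n_0$,
$$\ln\frac{T(n+1)}{T(n)}=\sum_{i<m}\ln\frac{M(n+1)-i}{M(n)-i}-\ln(n+1)=\frac{am}{n}\big(1+O(m^{-3/5})\big)-\ln(n+1).$$
This is positive at $n_0$ and negative for $n\ge am$. So the maximum is attained at some $n$ with $n_0<n\le am$. The expression is nonnegative at $n-1$ and nonpositive at $n$, which gives $am/n=\ln n+o(1)$. For this $n$,
$$\binom{M(n)}m\Big/\binom{N(n)}m=(1+O(1/n))^m=m^{O(1)}.\qquad\square$$

### 4.3 Random sentences.

Let $m$ be large and $n$ as in lemma 4.2. Fix a set $V$ of $n$ variables, and put $N=N(n)$ and $\lambda=am/n=\ln n+o(1)$. We consider two random sentences made of the $N$ full literals on $V$.

∘ $Q_m$ is a uniformly chosen set of $m$ of these literals.

∘ $Q$ contains each of them independently with probability $\xi=m/N=\Theta(n^{1-a}\ln n)$.

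The expected number of literals of $Q$ containing a given variable is $\lambda$. We call a sentence *covering* if every variable of $V$ occurs in at least two of its literals.

**Lemma 4.3** *$Q_m$ is covering with probability at least $n^{-2}$.*

**Proof.** Choose literals independently with probability $(m-m^{2/3})/N$. The number containing a given variable is binomial with mean $\ln n+o(1)$. It is at most 1 with probability $(1+o(1))(\ln n)/n$. By Harris' inequality the sentence is covering with probability at least $n^{-1-o(1)}$.

By (1), it has more than $m$ literals with probability $\exp(-\Omega(m^{1/3}))$. If it has at most $m$, adding uniformly random literals produces $Q_m$, and this preserves being covering. $\square$

An event for $Q$ is *negligible* if its probability is $O(n^{-a-3})$. Since $Q_m$ is $Q$ conditioned on $|Q|=m$, by (2) such an event has probability $O(n^{-3})$ for $Q_m$.

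For a nonempty $S\subseteq V$ we write $s=|S|$, and $E(S)$ for the set of literals of $Q$ with a variable in $S$. Put
$$\eta=1/(10a),\qquad \ell=(\ln n)^{1/3}.$$
We call $S$ *small* if $s\le n^{1-\eta}$, and *large* otherwise.

A full literal is *inner* for $S$ if it has at least two variables in $S$, and *outer* if it has exactly one. The expected number of inner literals in $Q$ is $O(s^2(\ln n)/n)$. For small $S$, the expected number of outer literals is
$$\lambda s(1-O(s/n))=s(\ln n+o(1)). \tag{3}$$

**Lemma 4.4** *There is a constant $\kappa_0$ such that, outside a negligible event, $Q$ has the following properties.*

1. *Every variable occurs in at most $\ln^2n$ literals.*
2. *Any two distinct variables have at most $D$ common neighbours.*
3. *For disjoint $X,Y\subseteq V$ of size at least $n/\ell$, there is an arc from $X$ to $Y$.*
4. *Every large $S$ has $|E(S)|\ge\lambda s/(2a)$.*
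5. *If $Q$ is covering, every small $S$ with $s>\kappa_0$ has $|E(S)|\ge3s/2$.*

**Proof.**

1. This is immediate from (1).

2. Fix $x\ne y$. Reveal the literals containing $x$, and let $Z$ be the set of their variables other than $x$ and $y$. By property 1 we may assume $|Z|\le a\ln^2n$. A common neighbour lies in a literal that contains both $x$ and $y$, or in a literal that avoids $x$, contains $y$ and meets $Z$.

   The number of literals of the first kind is binomial with mean $O((\ln n)/n)$. Given the revealed literals, the number of the second kind is binomial with mean $O((\ln^3n)/n)$. Each reaches $a+6$ with probability at most $n^{-a-6+o(1)}$. There are fewer than $n^2$ pairs $x,y$.

3. There are $\Omega(n^a/\ell^2)$ full literals with first variable in $X$ and second variable in $Y$. All are absent with probability $\exp(-\Omega(n\ell))$, and there are at most $4^n$ pairs $X,Y$.

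4. The mean of $|E(S)|$ is at least $\lambda s/a$, so $S$ fails with probability at most $e^{-\lambda s/(8a)}$. There are at most $(en^\eta)^s$ large sets of size $s$. Since $\eta<1/(8a)$, the sum over $s>n^{1-\eta}$ is negligible.

5. Let $E(S)$ have $t_1$ outer and $t_2$ inner literals. If $Q$ is covering, then $t_1+at_2\ge2s$. If also $t_1+t_2<3s/2$, then $t_1\le3s/2$ and $t_2\ge s/(2a)$. These last two events are independent. By (1) and (3), their probabilities are at most $n^{-(1-o(1))s}$ and $n^{-(\eta/(2a)-o(1))s}$. Summing over at most $n^s$ sets of each size $s>\kappa_0$ gives a negligible total when $\kappa_0$ is large enough. $\square$

### 4.4 Traps.

If a retraction moves exactly the variables in $S$, then every literal of $E(S)$ is mapped into $Q_S=Q\setminus E(S)$. We show that few literals qualify for this, too few to contain $E(S)$.

Note that $Q_S$ and $E(S)$ are independent. The following sets of full literals on $V$, the *traps* of $S$, depend only on $S$ and $Q_S$.

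∘ If $s<n/\ell$, the set of all inner literals for $S$ is a trap.

∘ Suppose $Q_S$ has properties 1 and 2. Let $\theta$ replace each $x\in S$ by a thin term with variable $\bar\theta(x)\in V\setminus S$, and put $\bar\theta(x)=x$ for $x\notin S$. If every fibre of $\bar\theta$ has at most $3n/\ell$ elements, then
$$A_\theta=\{L \mid L\text{ is full, }L\text{ has a variable in }S,\ L\theta\in Q_S\}$$
is a trap.

There are $O(n)$ thin terms on $V$. So $S$ has at most $(wn)^s$ traps, for a constant $w\ge1$.

**Lemma 4.5** *Uniformly over all traps $A$ of $S$, we have $\xi|A|=O(s^2(\ln^3n)/n)$ if $S$ is small, and $\xi|A|=o(s\ln n)$ if $S$ is large.*

**Proof.** For the first kind of trap, $\xi|A|=O(s^2(\ln n)/n)$ and $s<n/\ell$, which gives both claims.

Let $A=A_\theta$, and let $L\in A$ be outer, with variable $x\in S$. Then $L\theta$ is one of at most $\ln^2n$ literals of $Q_S$ containing $\bar\theta(x)$. The tuple of $L$ is determined by $x$ and $L\theta$. So $A$ has at most $ks\ln^2n$ outer literals. Adding the inner literals gives
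$$\xi|A|=O\big(s(s+\ln^2n)(\ln n)/n\big). \tag{4}$$
This settles small $S$.

For large $S$ we need a second bound. Define a probability measure on $V$ by $\mu(u)=|\bar\theta^{-1}(u)|/n$. Let $\Gamma(u)$ be the set of neighbours of $u$ in $G(Q_S)$, and put $\delta=\sum_u\mu(u)\,\mu(\Gamma(u))$. The first two variables of a literal of $A$ are mapped to neighbours, so $|A|\le k\delta n^a$. By the Cauchy–Schwarz inequality and property 2,
$$\delta^2\le\sum_u\mu(u)\,\mu(\Gamma(u))^2=\sum_{v,v'}\mu(v)\mu(v')\,\mu(\Gamma(v)\cap\Gamma(v'))\le(D+1)\max_u\mu(u)\le\frac{3(D+1)}{\ell}.$$
Here the terms with $v=v'$ contribute at most $\max_u\mu(u)$.

Thus $\xi|A|=O(\delta n\ln n)$ with $\delta=o(1)$. By (4), also $\xi|A|=O(s^2(\ln n)/n)$. The geometric mean of the two bounds is $O(\sqrt\delta\,s\ln n)$. $\square$

**Lemma 4.6** *There is a constant $\kappa$ such that the following holds outside a negligible event. If $Q$ is covering and $E(S)$ is contained in a trap of $S$, then $|E(S)|\le\kappa$.*

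**Proof.** We discard the negligible event of lemma 4.4 and take $\kappa\ge3\kappa_0/2$. By properties 4 and 5, a violation then implies one of two events. We bound each by conditioning on $Q_S$ only.

*Some trap $A$ of a large $S$ contains at least $t=\lambda s/(2a)$ literals of $Q$.* For given $S$ and $A$, (1) and lemma 4.5 bound the probability by $(e\xi|A|/t)^t=(o(1))^t\le n^{-4s}$. There are at most $n^s(wn)^s$ choices of $S$ and $A$ for each $s$. The sum over $s>n^{1-\eta}$ is negligible.

*For some small $S$, the set $E(S)$ lies in a trap $A$ and has $t$ elements, with $t>\kappa$ and $t\ge3s/2$.* Let $N_S$ be the number of full literals with a variable in $S$. By (3), $(1-\xi)^{N_S}\le(2/n)^s$. So for given $S$, $A$ and $t$ the probability is
$$\binom{|A|}{t}\xi^t(1-\xi)^{N_S-t}\le\Big(\frac{3\xi|A|}{t}\Big)^t\Big(\frac2n\Big)^s\le\Big(O\Big(\frac{s\ln^3n}{n}\Big)\Big)^t\Big(\frac2n\Big)^s .$$
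There are at most $(en/s)^s(wn)^s$ choices of $S$ and $A$, and
$$(en/s)^s(wn)^s(2/n)^s\le(6wn/s)^s\le(6wn/s)^{2t/3}.$$
The total for given $s$ and $t$ is therefore at most
$$\big(O((s/n)^{1/3}\ln^3n)\big)^t\le n^{-\eta t/4}.$$
The sum over $t>\kappa$ and $s\le t$ is negligible when $\kappa$ is large enough. $\square$

### 4.5 Counting plain sentences.

**Lemma 4.7** *Outside a negligible event, if $Q$ is covering, then deleting at most $2\kappa$ literals from $Q$ leaves a plain sentence.*

**Proof.** Assume the conclusions of lemmas 4.4 and 4.6. By property 3, no union of components of $G(Q)$ has between $n/\ell$ and $n-n/\ell$ variables. If all components had fewer than $n/\ell$ variables, some union would have between $n/\ell$ and $2n/\ell$. So one component has more than $n-n/\ell$ variables.

Let $q$ be the set of literals of this component, and $S$ the set of remaining variables. If $S$ is nonempty, all literals of $E(S)$ are inner, so they lie in a trap. Hence $|Q\setminus q|\le\kappa$.

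The graph $G(q)$ has a directed cycle. Otherwise the two halves of a topological order would contradict property 3.

Let $\theta$ be a retraction of $q$, and $S'$ the set of variables that it moves. Then $Q\theta\subseteq Q$. By lemmas 2.1 and 4.1, $\theta$ replaces each variable of $S'$ by a thin term whose variable is outside $S'$, and it maps $E(S')$ into $Q_{S'}$. Since $G(Q)$ has no loops, a fibre of $\bar\theta$ contains no arc. By property 3 it has at most $3n/\ell$ elements. Also, $Q_{S'}$ inherits properties 1 and 2.

So either $S'$ is empty, or $A_\theta$ is a trap containing $E(S')$. As $q\theta$ contains every literal of $q$ without a variable in $S'$, we get $|q\setminus q\theta|\le\kappa$.

The sentence $q\theta$ is reduced and inherits property 2. Its graph is the image of $G(q)$ under $\bar\theta$, so it is connected and has a directed cycle. Thus $q\theta$ is plain. $\square$

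**Theorem 2** *If some literal of $\Lambda$ has two distinct variables, there is a constant $c$ with $\alpha(m)\le(m+2)^c\,\gamma(m)$ for all $m\ge0$.*

**Proof.** Since $\gamma(m)\ge1$, it suffices to treat large $m$. By lemmas 4.3 and 4.7, $Q_m$ has a plain subset with at least $m-2\kappa$ literals with probability at least $n^{-2}-O(n^{-3})\ge n^{-3}$.

Such an outcome of $Q_m$ is specified by a plain sentence up to renaming, a naming of its variables in $V$, and at most $2\kappa$ further literals. Hence
$$n^{-3}\binom Nm\le\gamma(m)\cdot n!\cdot(N+1)^{2\kappa}.$$
Now apply lemma 4.2. $\square$

## 5 Listing reduced sentences with polynomial delay.

Let $\mathcal C$ be one of four classes over $\Lambda$: all sentences, the Horn sentences, the definite sentences, or the conjunctive queries.

In the first case let $\mathcal K=\mathcal C$ and $\Lambda'=\Lambda$. In the other cases let $\mathcal K$ be the class of Horn sentences over $\Lambda$, and $\Lambda'$ the literal space of the negative literals of $\Lambda$. We use the table for $\mathcal K$, and apply section 4 to $\Lambda'$.

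Two cases are trivial. If $\mathcal C$ requires a head and $\Lambda$ has no positive literal, then $\mathcal C$ is empty.

Next, suppose no literal of $\Lambda'$ has two distinct variables. Consider a sentence of $\mathcal K$, and set aside the boundedly many variables of its literal outside $\Lambda'$, if there is one. For any other variable $x$, the literals containing $x$ form one of finitely many sets, up to the name of $x$. If $x$ and $y$ have the same set, then $\{x/y\}$ shows that the sentence is not reduced. So there are finitely many reduced sentences, and an algorithm can store them.

In the constructions below we exclude these two cases.

### 5.1 Padding.

The algorithm must print sentences with $m$ literals long before level $m$ of the table exists. It does so by padding shorter ones.

Fix a full literal and an integer $h\ge D+3$. For $v\ge h$, consider the sentence $B$ formed by the variants of this literal with the following tuples:

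- all increasing $a$-tuples from $y_1,\dots,y_h$;
- the tuples $(y_{i-a+1},\dots,y_i)$ for $h<i\le v$.

If $\mathcal C$ requires a head, add a fixed positive literal of $\Lambda$ with variables among $y_1,\dots,y_h$, taking $h$ large enough for this.

Put $b=\binom ha+1$. For every $t\ge b$, a suitable $v$ gives a sentence with exactly $t$ literals. We call it $H_t$.

**Lemma 5.1** *Let $q$ be plain or empty, and let it share no variables with $H_t$. Then $q\cup H_t$ is a reduced member of $\mathcal C$, and it determines $q$ up to renaming.*

**Proof.** Membership in $\mathcal C$ is clear. Let $\theta$ map $q\cup H_t$ into itself. An added head is the only positive literal, so it is fixed, and $\theta$ maps $q\cup B$ into itself. By lemma 4.1, $\bar\theta$ maps each of the connected graphs $G(q)$ and $G(B)$ into one of the two.

For plain $q$, it cannot map $G(q)$ into $G(B)$, because $G(q)$ has a directed cycle and all arcs of $G(B)$ increase the index. Nor can it map $G(B)$ into $G(q)$: the images of $y_1,\dots,y_h$ would be distinct and pairwise neighbours, so two of them would have $D+1$ common neighbours.

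Hence $q\theta\subseteq q$, and so $q\theta=q$. Also $B\theta\subseteq B$. Since $G(B)$ contains the path $y_1\to\cdots\to y_v$, the map $\bar\theta$ is strictly increasing on the $y_i$, and thus the identity on them. As $B$ has only one literal for each of its tuples, $B\theta=B$. So $q\cup H_t$ is reduced.

Finally, $q$ is recovered from the component of $G(q\cup B)$ that has a directed cycle, and is empty if there is none. $\square$

### 5.2 The algorithm.

**Theorem 3** *Fix a literal space $\Lambda$. Let $\mathcal C$ be the class of all sentences, of Horn sentences, of definite sentences, or of conjunctive queries over $\Lambda$. There is a deterministic algorithm that, given $m$, outputs exactly one variant of each reduced member of $\mathcal C$ with $m$ literals, and nothing else, with delay polynomial in $m$.*

**Proof.** The answers for $m<b$ are stored. For $m\ge b$ the algorithm works in stages $j=0,\dots,m$ and keeps an output queue.

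1. Stage $j$ builds level $j$ of the table for $\mathcal K$.
2. If $j\le m-b$, it then enqueues $q\cup H_{m-j}$, with variables kept apart, for every $q\in R_j$ that is plain or empty. The table tells whether $q$ is reduced, and the other conditions take polynomial time.
3. Stage $m$ ends by looking up all sentences enqueued so far and marking their representatives. It then enqueues the unmarked reduced members of $R_m\cap\mathcal C$.

By lemma 5.1 and theorem 1, exactly one variant of each required sentence is enqueued, and nothing else.

It remains to time the outputs. Let $W_j$ be the number of steps of stages $0,\dots,j$. By theorem 1,
$$W_j\le m^{O(1)}\max_{i\le j}|R_i|.$$
A member of $\mathcal K$ is a sentence over $\Lambda'$ with at most one further literal. So theorem 2 gives $|R_i|\le m^{O(1)}\gamma(i)$. Counting extensions gives $|R_i|\le m^{O(1)}|R_{i-1}|$. Applying the second bound at most $b$ times, and then the first, we find a polynomial $d$ with
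$$W_j<d(m)\,\gamma(\max(j-b,0))\qquad(0\le j\le m). \tag{5}$$

After every $d(m)$ steps of work, the algorithm removes one sentence from the queue and prints it. When the work is done, it prints the rest of the queue.

We check that the queue is never empty when an output is due. Suppose the $i$-th output is due during stage $j$, so that $i\,d(m)\le W_j$. As $\gamma(0)=1$, (5) gives $j\ge1$. The earlier stages have enqueued $\gamma(\min(j-1,m-b))$ sentences. This number is at least $\gamma(\max(j-b,0))$, which exceeds $i$ by (5). $\square$

### 5.3 Definition of $\rho_T$.

The table also gives an efficient form of van der Laag's construction, in which a sentence is replaced by an equivalent before it is refined.

**Definition 1** Let $q\ne\Box$ be a reduced representative in the table, and let $(p,L)$ be the root from which $q$ was copied. The *parent* of $q$ is $\mathrm{red}(p)$. We put $q\in\rho_T(p')$ when $p'$ is the parent of $q$.

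**Theorem 4** *Fix $\Lambda$, and let $\mathcal K$ be the class of all sentences or of Horn sentences over $\Lambda$. Then $\rho_T$ is a complete refinement operator for the reduced members of $\mathcal K$. Every step is a strict specialization, and every reduced member has exactly one $\rho_T$-chain from $\Box$. The reduced members with at most $m$ literals can be listed with their parents, in order of size, with delay polynomial in $m$.*

**Proof.** The parent of $q$ is reduced and equivalent to a proper subset of $q$. So it is smaller than $q$ and subsumes $q$. Since $q$ is reduced, the two are not equivalent. Every reduced $q\ne\Box$ has exactly one parent, so by induction on $|q|$ it has exactly one chain.

For the listing, let stage $j$ enqueue the reduced members of $R_j$ with their parents. At least $\gamma(j-1)$ sentences are enqueued before stage $j\ge1$, so the timing argument of theorem 3 applies. In the trivial case of finitely many reduced sentences, the list is stored. $\square$

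**Properties.**

Outside the trivial cases, the proof of theorem 3 shows that for $m\ge b$ at least $\gamma(m-b)\ge|R_m|/m^{O(1)}$ members of $R_m$ are reduced. So, for large $m$, reduction shrinks the space of sentences up to renaming by only a polynomial factor.

The algorithm shares work between sentences, and single steps cannot be expected to be easy. Suppose that a complete refinement operator for the reduced sentences of one binary predicate increased $|q|$, and had a polynomial time test for $q\in\rho(p)$. Its chains would be short certificates of reducedness. By [5] this would give NP = coNP.

## 6 Pruned search.

Search is usually pruned by a condition that passes from a sentence to all sentences subsuming it, such as being false in a given model. The sentences over $\Lambda$ satisfying such a condition, if there are any, form an admissible class. So theorem 1 applies, with polynomial cost per member up to renaming.

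Up to isomorphism, monotone pruning is compatible with polynomial delay [14]. Up to equivalence it is not. Our proof uses the contrast between oriented paths of height 3 and height 4, known from Nešetřil and Zhu [11].

We take the positive literals of one binary predicate, without function symbols, and view sentences as directed graphs.

∘ A *pruned space of size $m$* is a class of sentences with at most $m$ literals that contains $p$ whenever $|p|\le m$ and $p$ subsumes a member.

**Theorem 5** *Consider a deterministic algorithm that, given $m$ and a membership oracle for any pruned space of size $m$, lists the reduced members of that space. For every even $m\ge4$, it makes at least $2^{(m-4)/2}$ oracle calls on some space with at most $m+1$ reduced members up to renaming.*

**Proof.** Let $\mathcal K_0$ consist of the sentences with at most $m$ literals whose variables can be given heights in $\{0,1,2,3\}$ so that every arc goes up by one. This is a pruned space.

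Take $q\in\mathcal K_0$ with such heights. If no path, ignoring directions, joins height 0 to height 3, then $q$ is equivalent to its longest directed path, which has at most two arcs.

Otherwise let $u_0,\dots,u_t$ be a shortest such path. Its heights are $0,1,2,1,2,\dots,1,2,3$. Let $d(x)$ be the distance from $x$ to height 0, possibly infinite. Send a variable $x$ of height $0,1,2,3$ to
$$u_0,\qquad u_{\min(d(x),\,t-2)},\qquad u_{\min(d(x),\,t-1)},\qquad u_t,$$
respectively. Finite distances change by exactly one along an arc, and a neighbour $x$ of a variable of height 3 has $d(x)\ge t-1$. So this map preserves arcs, and $q$ is equivalent to the path. The path is determined by $t$, and $3\le t\le m$. Hence $\mathcal K_0$ has at most $m+1$ equivalence classes.

Now consider the oriented paths with $m$ arcs and heights
$$0,1,2,*,2,*,\dots,2,3,4,$$
where each of the $(m-4)/2$ stars is 1 or 3. There are $2^{(m-4)/2}$ of them. No two are variants, and none is in $\mathcal K_0$.

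Let $p$ be one of them, and suppose $q\preceq p$, $|q|\le m$ and $q\notin\mathcal K_0$. The image of some component of $q$ must contain both ends of $p$, and hence all of $p$. This component has at least $m$ arcs and $m+1$ variables. Being connected, with at most $m$ arcs, it has exactly these numbers. So $q$ is a variant of $p$.

It follows that $p$ is reduced, and that $\mathcal K_0$ together with the variants of $p$ is a pruned space with a different correct output. When run on $\mathcal K_0$, the algorithm must therefore query a variant of every such $p$. $\square$

## 7 Conclusions.

For a fixed finite language and a fixed bound on term depth, the reduced sentences with a given number of literals can be listed without repetition and with polynomial delay. This covers all function-free languages, and so conjunctive queries over any fixed schema. The algorithm never searches for a substitution from one sentence into another. It compares stored answers for shorter sentences, and reduced sentences are numerous enough to pay for the stored answers. Under pruning by an oracle, the cost remains polynomial per member of the pruned space, but not per reduced member.

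The result concerns complexity, and we do not claim that the algorithm is practical. Its table takes exponential memory, and our bound on the degree of the polynomial is large and grows with the literal space. We do not know whether polynomial memory suffices, or whether the bound on term depth can be dropped when sentences are measured by their number of symbols.
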